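\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Deterministic Complexity of Star-Convex Minimization\\ from Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function values a deterministic method needs to minimize a star-convex function. For $L$-Lipschitz objectives with a star center in a ball of radius $R$ in fixed dimension $d\ge2$, we show that the answer is $(LR/\eps)^{(d-1)/2}$, up to a squared logarithm. This is less than the square root of the cost of grid search, but far more than the polylogarithmic cost of randomized methods. The result extends to H\"older continuous gradients and inexact values: $L$ is replaced by the accuracy $\gamma$ of a difference quotient with the best step length. The upper bound uses a stencil of paths in which $N$ values test about $N^2$ directions. We also treat budgets $N$ that are subexponential in $d$. There the optimal error floor has order $\gamma R\sqrt{d/\log N}$, and finite differences on orthogonal blocks attain it. The lower bounds apply to every a posteriori certificate made of function values, however its points were chosen.
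\end{abstract}

\section{Introduction}

\subsection{Problem setting and contributions}

A function $f$ is star-convex at a minimizer $x_*$ if
\begin{equation}\label{eq:star}
f\bigl(x+\lambda(x_*-x)\bigr)\le(1-\lambda)f(x)+\lambda f(x_*)
\qquad(x\in\R^d,\ 0\le\lambda\le1).
\end{equation}
For differentiable $f$, the vector field $\Omega=\nabla f$ then satisfies
\begin{equation}\label{eq:interface}
\ip{\Omega(x)}{x-x_*}\ge f(x)-f(x_*).
\end{equation}
Hayashi \cite{Hayashi} uses \eqref{eq:interface} as the interface between a general vector field and mirror descent. If it holds outside an exceptional region, and the steps pass a test along the trajectory, the last iterate carries a certificate with an error floor. He builds such a field from coordinate central differences when $f$ is smooth and strongly convex. He then asks how the floor changes with other deterministic direction sets, and whether smoothness can be weakened.

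That construction uses convexity along every coordinate line, although the certificate only needs an inequality directed at $x_*$. We answer both questions for objectives that are merely star-convex, and we allow arbitrary adaptive deterministic methods.

Suppose that $\|x_*\|\le R$, that $\nabla f$ is $\nu$-H\"older with constant $L$, and that values have error at most $\Delta$. The case $\nu=0$ means that $f$ is $L$-Lipschitz. The relevant parameters for accuracy $\eps$ are
\begin{equation}\label{eq:kappa}
\gamma:=L^{1/(1+\nu)}\Delta^{\nu/(1+\nu)},\qquad \kappa:=\frac{\gamma R}{\eps}.
\end{equation}
Thus $\gamma=L$ for Lipschitz objectives, even with exact values, and $\gamma=\sqrt{L\Delta}$ for smooth ones. Our contributions are the following.
\begin{enumerate}
\item In every fixed dimension $d\ge2$, the deterministic complexity is $(1+\kappa)^{(d-1)/2}$ up to a squared logarithm, for all small $\eps$ down to a constant multiple of $d\Delta$. The main work is the upper bound. For Lipschitz objectives, it uses only comparisons of values.
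\item For $\kappa$ below an absolute constant, the complexity is $\exp(\Theta(d\kappa^2))$, up to a factor of $d^2$ times a logarithm. Hence a budget polynomial in $d$ improves the floor $\gamma R\sqrt d$ of coordinate differences by at most a factor of order $\sqrt{\log d}$.
\item Both lower bounds hold for the size of a certificate. They also bound the size of every deterministic stencil that produces a bounded field satisfying \eqref{eq:interface} outside a given sublevel set.
\end{enumerate}

\subsection{Relation to existing work}

Star-convex minimization with derivatives is studied in \cite{NP,HSS}, and a recent randomized zeroth-order method is given in \cite{GH}. The closest work is that of Lee and Valiant \cite{LV}. They minimize measurable star-convex functions by a randomized method whose cost is polynomial in $d$ and in the number of digits of accuracy. Their Example~1.5 shows that deterministic polynomial-time methods fail in the plane, by placing the star center away from all lines through two queries. Our first lower bound is a quantitative version of that idea, extended to all dimensions and to smooth objectives with inexact values. We know of no earlier deterministic upper bound for Lipschitz star-convex functions that improves on the grid-search order $(LR/\eps)^d$.

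For convex objectives, determinism is inexpensive. Protasov's method \cite{Protasov} uses $O(d^2\log(d+1)\log(LR/\eps))$ exact values, and Kerger \cite{Kerger} proved that a nearly quadratic dependence on $d$ is necessary. Exponential deterministic lower bounds are known for Goldstein stationarity of general Lipschitz functions \cite{Kornowski,DY}. Those results concern a different task and do not impose star-convexity. The gradient error $\sqrt{dL\Delta}$ of noisy coordinate differences is classical; see \cite{BCCS}.

Several ingredients of our proofs have earlier sources. Representing $N^2$ differences by $O(N)$ points is the baby-step giant-step idea \cite{Shanks}; see also \cite{ABS}. Random steps toward candidate minimizers appear in the kernel method of Bubeck, Eldan, and Lee \cite{BEL}. Bounding a cut through the congestion of a flow is standard \cite{Sinclair}, and our smoothing is that of Lasry and Lions \cite{LL}. The new ingredient is Theorem~\ref{thm:refute}. It gives a small stencil that excludes a fixed share of the candidates, for an arbitrary distribution of candidates and an arbitrary ordering of the observed values.

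\subsection{Organization}

Section~\ref{sec:main} defines the model and states the main results. Section~\ref{sec:md} gives their consequence for vector-field mirror descent. Section~\ref{sec:prelim} collects the facts used by both methods, which are constructed in Sections~\ref{sec:block} and~\ref{sec:path}. Sections~\ref{sec:proof-refute} and~\ref{sec:proof-lower} prove the stencil theorem and the lower bounds. Section~\ref{sec:disc} discusses the results and their limitations. Three supporting lemmas are proved in the appendix.

\section{Deterministic Star-Convex Minimization}\label{sec:main}

Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, and $\B(r)$ is the closed ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $0<\nu\le1$ and differentiable $f$, let
\[
[f]_\nu:=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\|x-y\|^\nu}.
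\]
Let $[f]_0$ be the Lipschitz constant of $f$; here differentiability is not required. The class $\mathcal F$ consists of all $f:\R^d\to\R$ with $[f]_\nu\le L$ that satisfy \eqref{eq:star} for some global minimizer $x_*\in\B(R)$. We write $f_*:=f(x_*)$.

An oracle for $f$ is any function $\tilde f:\B(2R)\to\R$ with $|\tilde f-f|\le\Delta$. We take $\Delta>0$ if $\nu>0$, and $\Delta\ge0$ if $\nu=0$, with the convention $0^0=1$ in \eqref{eq:kappa}.

\begin{definition}
A deterministic method knows $d,\nu,L,R,\Delta,\eps$, queries $\tilde f$ adaptively, and returns one of its query points $\hat x$. The complexity $\Nd$ is the least worst-case number of queries of a method that guarantees $f(\hat x)\le f_*+\eps$ for every $f\in\mathcal F$ and every oracle for $f$.
\end{definition}

Computation between queries is not counted. Requiring $\hat x$ to be a query point costs at most one query. We put $\Lambda:=\log(18LR^{1+\nu}/\eps)$.

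\begin{theorem}[The sharp exponent]\label{thm:main}
If $\eps\le cLR^{1+\nu}$ and $\Delta\le c\eps/d$, then
\[
(c\kappa)^{(d-1)/2}\ \le\ \Nd\ \le\ d^{Cd}\,(1+\kappa)^{(d-1)/2}\Lambda^2 .
\]
For $\nu=0$, the upper bound is attained by a method that only compares oracle values.
\end{theorem}

In particular, for Lipschitz star-convex functions and exact values,
\[
\Bigl(\frac{cLR}{\eps}\Bigr)^{(d-1)/2}\le\Nd\le d^{Cd}\Bigl(\frac{LR}{\eps}\Bigr)^{(d-1)/2}\log^2\frac{LR}{\eps}.
\]
The next theorem describes the passage from polynomial to exponential cost.

\begin{theorem}[Subexponential budgets]\label{thm:sub}
If $\eps\le cLR^{1+\nu}$ and $\Delta\le\eps$, then
\[
\Nd\ge\tfrac12\exp\bigl(cd\min\{\kappa,1\}^2\bigr).
\]
If also $\kappa\le1/204$, then $\Nd\le Cd^2\Lambda\exp(Cd\kappa^2)$.
\end{theorem}

Within these parameter ranges, the theorems give the best error floor for a budget of $N$ values. It has order $\gamma R\sqrt{d/\log N}$ when $(d\Lambda)^C\le N\le e^{cd}$. For fixed $d$ and large $N$, it has order $\gamma RN^{-2/(d-1)}$, up to logarithmic factors.

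Both lower bounds follow from a statement about finite sets of values, which is proved in Section~\ref{sec:proof-lower}.

\begin{theorem}[No short certificates]\label{thm:lower}
Let $\eps\le cLR^{1+\nu}$ and $\Delta\le\eps$. Put
\[
N_1:=(c\kappa)^{(d-1)/2},\qquad N_2:=\tfrac12\exp\bigl(cd\min\{\kappa,1\}^2\bigr).
\]
For $i=1,2$, there is a convex $f_i\in\mathcal F$ with the following property. For every nonempty set $X\subset\B(2R)$ of fewer than $N_i$ points, some $f\in\mathcal F$ satisfies
\[
|f(x)-f_i(x)|\le\Delta\quad\text{and}\quad f(x)\ge f_*+2\eps\qquad\text{for all }x\in X.
\]
For $i=1$, this holds for arbitrary such sets $X\subset\R^d$.
\end{theorem}

To deduce $\Nd\ge N_i$, run a method on the exact values of $f_i$, and let $X$ be its query set. If $X$ has fewer than $N_i$ points, the same answers come from an oracle for $f$, and the method fails on $f$.

\section{Relation to Vector-Field Mirror Descent}\label{sec:md}

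We recall Gr\"unbaum's theorem \cite{Grunbaum}: a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. It turns our lower bounds into bounds on the cost of the interface in \cite{Hayashi}.

\begin{corollary}\label{cor:interface}
Let $\eps\le cLR^{1+\nu}$ and $\Delta\le\eps/4$. Suppose that a deterministic rule uses at most $M$ queries at each $x\in\B(R)$ and returns a vector $\Omega(x)$ with $\|\Omega(x)\|\le G$. Suppose also that, for every $f\in\mathcal F$ and every oracle, \eqref{eq:interface} holds outside $U:=\{x:f(x)\le f_*+\eps/2\}$. Then
\[
M+1\ge\frac{\max\{N_1,N_2\}}{Cd\log(2+GR/\eps)}.
\]
\end{corollary}

\begin{proof}
Start with the body $\B(R)$. At its centroid $x$, compute $\tilde f(x)$ and $\Omega(x)$. Stop if $\Omega(x)=0$, since then $x\in U$. Otherwise, keep the points $u$ with $\ip{\Omega(x)}{x-u}\ge0$, and repeat.

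Put $\theta:=\min\{1,\eps/(4GR)\}$. While no centroid lies in $U$, the set $x_*+\theta(\B(R)-x_*)$ is kept. Its relative volume is $\theta^d$. Hence one of the first $Cd\log(2+GR/\eps)$ centroids lies in $U$, and the centroid with the least oracle value is $\eps$-optimal. The claim follows from $\Nd\ge\max\{N_1,N_2\}$.
\end{proof}

\begin{remark}
Randomized methods are not subject to these bounds. For exact values, this follows from \cite{LV}. For inexact values, take $\nu=L=R=1$, a measurable oracle, and $r:=(d\Delta)^{1/3}\le1$. Let
\[
\Omega(x):=\frac d{2r}\bigl(\tilde f(x+r\theta)-\tilde f(x-r\theta)\bigr)\theta ,
\]
where $\theta$ is uniform on the unit sphere. By the smoothing identity in \cite{FKM}, $\E\Omega(x)$ is within $d\Delta/r$ of $\E\nabla f(x+r\zeta)$, where $\zeta$ is uniform in $\B(1)$. Applying \eqref{eq:interface} to $\nabla f$ at $x+r\zeta$ gives, for $x\in\B(1)$,
\[
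\ip{\E\Omega(x)}{x-x_*}\ge f(x)-f_*-\tfrac32r^2-2d\Delta/r .
\]
Projected stochastic gradient descent therefore reaches expected accuracy $O((d\Delta)^{2/3})$ at a random iterate, at a cost polynomial in $d$ and $1/\Delta$. For fixed $d$ and $\Delta\to0$, deterministic methods need order $\Delta^{-(d-1)/12}$ values at this accuracy.
\end{remark}

\section{Localization Preliminaries}\label{sec:prelim}

From now on, we rescale so that $L=R=1$, and we assume $\eps\le1$. We write $|S|$ for the volume of a measurable set $S\subset\R^d$.

Both methods return the query with the least oracle value. Call a run \emph{bad} if $f(x)>f_*+\eps/2$ at every query $x$. When $\Delta\le\eps/4$, a run that is not bad returns an $\eps$-optimal point. Define
\begin{equation}\label{eq:ball}
B_*:=x_*+\B(\eps/12)\subset\B(3/2),\qquad\text{so that}\quad |B_*|=e^{-d\Lambda}|\B(3/2)|.
\end{equation}

\begin{lemma}\label{lem:valid}
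In a bad run, every query $x$ and every $u\in B_*$ satisfy
\begin{equation}\label{eq:descent}
f\bigl(x+\lambda(u-x)\bigr)\le f(x)-\lambda\eps/4\qquad(0\le\lambda\le1).
\end{equation}
If $\nu>0$, then also $\ip{\nabla f(x)}{u-x}\le-\eps/4$.
\end{lemma}

\begin{proof}
The function $f$ is $3$-Lipschitz on $\B(2)$; for $\nu>0$, this follows from $\nabla f(x_*)=0$. By \eqref{eq:star}, the left side of \eqref{eq:descent} is at most $f(x)-\lambda\eps/2+3\lambda\|u-x_*\|$. This proves \eqref{eq:descent}. The second claim follows by letting $\lambda\downarrow0$.
\end{proof}

Each method maintains a candidate set $S$, initially $\B(3/2)$, that contains $B_*$ if the run is bad. Once $|S|<|B_*|$, the run cannot be bad, and the method stops.

For $\nu>0$, put $h:=\Delta^{1/(1+\nu)}$, so that $\gamma=h^\nu=\Delta/h$. We use the Taylor bound
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\|y-x\|^{1+\nu}.
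\end{equation}
For every unit vector $w$, it implies
\begin{equation}\label{eq:fd}
\Bigl|\frac{\tilde f(x+hw)-\tilde f(x)}{h}-\ip{\nabla f(x)}{w}\Bigr|\le3\gamma .
\end{equation}

\section{Finite Differences on Orthogonal Blocks}\label{sec:block}

This section proves the upper bound in Theorem~\ref{thm:sub}. The assumptions $\kappa\le1/204$ and $\eps\le1$ imply $\nu>0$, $h\le\gamma\le1/204$, and $\Delta\le\eps/4$.

Put $r:=\lceil204^2d\kappa^2\rceil\le d$. Divide the coordinates into at most $2d/r$ blocks of size at most $r$. In each block, fix a $1/2$-net of the unit sphere with at most $5^r$ points. At $x\in\B(3/2)$, evaluate the quotient in \eqref{eq:fd} for every net direction $w$. Choose any $g$ such that $\ip gw$ is within $3\gamma$ of that quotient for all $w$. Such a vector exists, since $\nabla f(x)$ is one.

Then $|\ip{g-\nabla f(x)}w|\le6\gamma$ on the nets. Each block of $g-\nabla f(x)$ thus has norm at most $12\gamma$, and
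\begin{equation}\label{eq:block}
\|g-\nabla f(x)\|\le12\gamma\sqrt{2d/r}<\eps/12 .
\end{equation}
In particular, $\Omega(x):=2g$ satisfies \eqref{eq:interface} whenever $f(x)\ge f_*+\eps/2$.

Take $x$ to be the centroid of $S$. In a bad run, Lemma~\ref{lem:valid} and \eqref{eq:block} give $\ip g{u-x}<0$ for all $u\in B_*$. We may therefore stop if $g=0$, and otherwise replace $S$ by $\{u\in S:\ip g{u-x}\le0\}$. By Gr\"unbaum's theorem and \eqref{eq:ball}, the method stops after $O(d\Lambda)$ cuts. Each cut costs at most $1+2d\,5^r$ queries, which proves the bound.

\section{Deterministic Path Stencils}\label{sec:path}

For large $\kappa$, difference quotients are too inaccurate to give a halfspace. We use a different test. If $x'$ lies on the segment from $x$ to a candidate $u$, and the value does not decrease from $x$ to $x'$, then \eqref{eq:descent} excludes $u$. A path that ends no lower than it starts must contain such an edge. We construct many such paths on few vertices, and spread their edges over the candidates.

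\subsection{Refuting many labels with few values}

Let $\pi$ be the uniform probability measure on a cube $Q\subset\R^d$. Kernels on $Q\times Q$ are composed by $(kk')(a,b):=\int k(a,z)k'(z,b)\,\pi(dz)$.

Fix integers $n\ge2$ and $N\ge1$, a number $D\ge1$, and a cube $Q_0\subset Q$ with $\pi(Q_0)\ge1/D$. Let $\mathcal A_1,\dots,\mathcal A_n$ be disjoint finite sets of \emph{labels}. Each label $\alpha$ has a weight $\mu_\alpha>0$ and a Borel kernel $k_\alpha\ge0$, and the weights in each $\mathcal A_j$ sum to one. We assume two conditions.
\begin{description}
\item[(K1)] Every $k_\alpha$ is at most $N^2$, and its integral in either variable, with the other variable fixed, is at most one.
\item[(K2)] For almost all $(a,b)\in Q_0^2$ and all choices $\alpha_j\in\mathcal A_j$, we have $D^{-1}\le(k_{\alpha_1}\cdots k_{\alpha_n})(a,b)\le D$.
\end{description}
Given $F:Q\to\R$, we say that $\alpha$ is \emph{refuted} if $F$ has been evaluated at points $z,z'$ with $k_\alpha(z,z')>0$ and $F(z')\ge F(z)$. The following theorem is proved in Section~\ref{sec:proof-refute}.

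\begin{theorem}\label{thm:refute}
Under \textup{(K1)} and \textup{(K2)}, there is a deterministic procedure with the following property. For every function $F:Q\to\R$, it evaluates $F$ at no more than $(n+1)N$ points, in two batches, and refutes labels of total weight at least
\[
\beta:=\bigl(2n\,32^{n+1}D^8\bigr)^{-1}.
\]
The procedure uses the values only through comparisons.
\end{theorem}

Note that $\beta$ depends neither on the number of labels nor on their weights.

\subsection{Labels and kernels for a candidate set}

Let $e_1,\dots,e_d$ be the standard basis, and put $e_0:=-(e_1+\dots+e_d)$ and $\eta:=1/(1000d)$. The candidate set will not be convex. The next lemma, proved in Appendix~\ref{app:simplex}, finds $d+1$ substantial clusters in it that surround a point.

\begin{lemma}\label{lem:simplex}
Let $S\subset\B(3/2)$ be measurable with $|S|\ge e^{-d\Lambda}|\B(3/2)|$. There are a point $\bar u$ and an invertible matrix $T$ such that, for $j=0,\dots,d$, we have $\bar u+Te_j\in\B(3/2)$, and
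\[
U_j:=S\cap\bigl(\bar u+T(e_j+[-\eta,\eta]^d)\bigr)
\quad\text{satisfies}\quad |U_j|\ge d^{-Cd}\Lambda^{-1}|S|.
\]
\end{lemma}

The point $\bar u$ is the mean of the points $\bar u+Te_j$. Hence $\bar u\in\B(3/2)$, and
\begin{equation}\label{eq:T}
\|Tv\|\le3d\|v\|_\infty\qquad(v\in\R^d).
\end{equation}
Assume $\Delta\le\eps/(32000d)$, and set
\begin{equation}\label{eq:param}
\phi:=\frac{2\eta}{\lceil\sqrt d\,\kappa\rceil}\le\frac1{500d^{3/2}\kappa},
\qquad
\ell:=\begin{cases}32\Delta/\eps,&\nu>0,\\ \eta,&\nu=0.\end{cases}
\end{equation}
In both cases, $0<\ell\le\eta$ and $\ell\ge32\Delta/\eps$.

Partition each cube $e_j+[-\eta,\eta]^d$ into cubes $C_\alpha$ of side $\phi$. Give $\alpha$ the weight $\mu_\alpha:=|S\cap(\bar u+TC_\alpha)|/|U_j|$, and discard labels of weight zero. This gives $n=d+1$ label sets, taken in the order $j=0,\dots,d$.

Let $Q:=[-3,3]^d$ and $Q_0:=[-1/16,1/16]^d$. A point $z\in Q$ represents the query point
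\[
x(z):=\bar u+\ell Tz .
\]
The step with label $\alpha$ is
\begin{equation}\label{eq:step}
z'=z+t(v-\ell z),
\end{equation}
where $t$ and $v$ are independent and uniform in $[1,2]$ and $C_\alpha$. In the original coordinates, this step is
\begin{equation}\label{eq:physical}
x(z')=x(z)+\ell t\bigl(u'-x(z)\bigr),\qquad u':=\bar u+Tv .
\end{equation}
Its Lebesgue transition density is
\[
\rho_\alpha(z,z'):=\phi^{-d}\int_1^2t^{-d}\,\mathbf 1\bigl\{\ell z+(z'-z)/t\in C_\alpha\bigr\}\,dt .
\]
The following lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
The kernels $k_\alpha:=\frac126^d\rho_\alpha$, restricted to $Q\times Q$, satisfy \textup{(K1)} and \textup{(K2)} with $D=48^d$ and $N=\lceil6^{d/2}\phi^{-(d-1)/2}\rceil$.
\end{lemma}

\subsection{The method and its certified guarantee}

While $|S|\ge e^{-d\Lambda}|\B(3/2)|$, the method repeats the following phase.
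\begin{description}
\item[(1)] Construct $\bar u$, $T$, and the labels from $S$. Apply Theorem~\ref{thm:refute} to $F(z):=\tilde f(x(z))$.
\item[(2)] If $\nu>0$, compute at every point queried in (1) the vector $g$ of coordinate forward differences with step $h$. If one of these vectors has $\|T^\top g\|_1>48\gamma d^{3/2}$, choose $j\in\{0,\dots,d\}$ maximizing $\ip{T^\top g}{e_j}$, delete $U_j$ from $S$, and end the phase.
\item[(3)] If the phase has not ended, delete $\bar u+TC_\alpha$ from $S$ for every refuted label $\alpha$.
\end{description}
All queries lie in $\B(2)$, because $\|\ell Tz\|\le9d\eta<1/4$ and, for $\nu>0$, $h\le\sqrt\Delta<1/4$.

\begin{lemma}\label{lem:safe}
In a bad run, no point of $B_*$ is deleted.
\end{lemma}

\begin{proof}
Let $u\in B_*$. For $\nu>0$, the bound \eqref{eq:fd} gives $\|g-\nabla f(x)\|\le3\gamma\sqrt d$ at every stencil point $x=x(z)$.

Consider a deletion in (2). Lemma~\ref{lem:valid} gives $\ip g{u-x}\le12\gamma\sqrt d$. Put $s:=T^\top g$ and $m:=\max_{0\le j\le d}\ip s{e_j}\ge0$. Then
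\[
\|s\|_1=2\sum_{i=1}^d\max\{s_i,0\}+\ip s{e_0}\le3dm .
\]
If $u=\bar u+Tv$ belonged to the deleted cluster, we would obtain the contradiction
\[
\ip g{u-x}=\ip s{v-\ell z}\ge m-4\eta\|s\|_1\ge\frac{\|s\|_1}{4d}>12\gamma\sqrt d .
\]

Next consider (3), and suppose that $u\in\bar u+TC_\alpha$ for a refuted $\alpha$. By \eqref{eq:physical}, there are stencil points $x$ and $x'=x+\lambda(u'-x)$ with
\[
\tilde f(x')\ge\tilde f(x),\qquad u'\in\bar u+TC_\alpha,\qquad \ell\le\lambda\le2\ell .
\]
Put $y:=x+\lambda(u-x)=x'+\lambda(u-u')$. By \eqref{eq:T}, $\|u-u'\|\le3d\phi$. We claim that
\begin{equation}\label{eq:transverse}
|f(y)-f(x')|\le60\gamma d^{3/2}\phi\lambda\le\lambda\eps/8 .
\end{equation}
The second inequality follows from \eqref{eq:param}. For $\nu=0$, the first follows from Lipschitz continuity and $\gamma=1$. For $\nu>0$, the test in (2) did not end the phase, so
\[
|\ip{\nabla f(x')}{u-u'}|\le48\gamma d^{3/2}\phi+3\gamma\sqrt d\cdot3d\phi=57\gamma d^{3/2}\phi .
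\]
Moreover, $\|y-x'\|\le6\ell d\phi=192d\phi\kappa h\le h$. The remainder in \eqref{eq:taylor} is therefore at most $h^\nu\|y-x'\|\le3\gamma d\phi\lambda$. This proves \eqref{eq:transverse}.

Combining \eqref{eq:transverse} with \eqref{eq:descent} gives $f(x)-f(x')\ge\ell\eps/8>2\Delta$. This contradicts $\tilde f(x')\ge\tilde f(x)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
With $n=d+1$ and $D=48^d$, we have $\beta\ge C^{-d}$. The cubes $C_\alpha$ are disjoint. Hence every phase deletes volume at least
\[
\beta\min_j|U_j|\ge d^{-Cd}\Lambda^{-1}|S| .
\]
The method therefore stops after at most $d^{Cd}\Lambda^2$ phases. Each phase uses at most
\[
(d+1)(d+2)N\le d^{Cd}(1+\kappa)^{(d-1)/2}
\]
queries. At termination, $|S|<|B_*|$. By Lemma~\ref{lem:safe}, the run is not bad, so the returned point is $\eps$-optimal. For $\nu=0$, step (2) is absent and only comparisons are used.
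\end{proof}

\section{Proof of Theorem~\ref{thm:refute}}\label{sec:proof-refute}

Probability is used only to show that suitable point sets exist. The procedure fixes one suitable set for each batch. We write $\|Y\|_{L^2}:=(\E Y^2)^{1/2}$. If $Y_1,\dots,Y_N$ are independent, $0\le Y_i\le N$, and $\E Y_i\le M$ with $M\ge1$, then
\begin{equation}\label{eq:avg}
\Bigl\|\frac1N\sum_{i=1}^NY_i\Bigr\|_{L^2}\le\sqrt{M^2+M}\le2M .
\end{equation}

\medskip\noindent\textbf{Step 1: Reduction to a family of paths with small loads.}
Put $k_j:=\sum_{\alpha\in\mathcal A_j}\mu_\alpha k_\alpha$. A \emph{path} is a sequence $(z_0,\dots,z_n)$ with $k_j(z_{j-1},z_j)>0$ for all $j$. Consider a finite family of paths $P$ with weights $w(P)\ge0$. Define
\[
Z_\alpha:=\sum_Pw(P)\,\frac{\mu_\alpha k_\alpha(z_{j-1},z_j)}{k_j(z_{j-1},z_j)}\quad(\alpha\in\mathcal A_j),
\qquad
\Xi:=\sum_\alpha\frac{Z_\alpha^2}{\mu_\alpha}.
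\]
We call $Z_\alpha$ the load of $\alpha$. Let $Z$ be the total weight of the paths with $F(z_0)\le F(z_n)$.

Suppose that $F$ is evaluated at all vertices. Every path counted in $Z$ has an edge with $F(z_j)\ge F(z_{j-1})$. This edge refutes every $\alpha\in\mathcal A_j$ with $k_\alpha(z_{j-1},z_j)>0$, and the corresponding fractions in the definition of $Z_\alpha$ sum to one. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
Z^2\le\Bigl(\sum_{\alpha\text{ refuted}}Z_\alpha\Bigr)^2\le\Xi\sum_{\alpha\text{ refuted}}\mu_\alpha .
\end{equation}
It suffices to find a family with $Z>0$ and $Z^2\ge\beta\Xi$. This condition involves $F$ only at the endpoints of the paths.

\medskip\noindent\textbf{Step 2: Random families of paths.}
Split each kernel into a light part and a heavy part,
\[
k_j^{\rm L}:=k_j\mathbf 1\{k_j\le N\},\qquad k_j^{\rm H}:=k_j\mathbf 1\{k_j>N\}.
\]
By (K1), for $\alpha\in\mathcal A_j$,
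\begin{equation}\label{eq:heavy}
k_\alpha/k_j\le N\qquad\text{wherever }k_j^{\rm H}>0 .
\end{equation}
For $J\subset\{1,\dots,n\}$, let $k^J$ be the composition that uses $k_j^{\rm L}$ for $j\in J$ and $k_j^{\rm H}$ otherwise. Then $\sum_Jk^J=k_1\cdots k_n$. Heavy edges will be drawn explicitly. Light edges will be found among pairs of independently drawn points.

Fix a nonempty set $J=\{j_1<\dots<j_m\}$, and put $j_0:=0$ and $j_{m+1}:=n+1$. For $0\le s\le m$, let $I_s:=\{j_s,\dots,j_{s+1}-1\}$. Let $\sigma_s$ be the measure on $Q^{I_s}$ with density
\[
\prod_{j_s<j<j_{s+1}}k_j^{\rm H}(z_{j-1},z_j)
\]
with respect to the product of copies of $\pi$. By (K1), $\sigma_s$ has mass at most one, and each of its one-point marginals is at most $\pi$.

Take \emph{roots} $a_1,\dots,a_N,b_1,\dots,b_N$ independently and uniformly in $Q_0$. For each $s$, draw $N$ independent \emph{fragments} in $Q^{I_s}$ as follows.
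\begin{itemize}
\item For $s=0$, start the $i$th fragment at $a_i$ and run the heavy kernels forward.
\item For $0<s<m$, draw each fragment from $\sigma_s$.
\item For $s=m$, end the $i$th fragment at $b_i$ and run the heavy kernels backward.
\end{itemize}
These are subprobability laws by (K1). With the remaining probability, the fragment is void, and every term below that involves it is zero. All fragments are independent. Their laws are at most $D\sigma_s$ for $s\in\{0,m\}$, and equal to $\sigma_s$ otherwise.

Write $x_i^s$ and $y_i^s$ for the first and last vertex of the $i$th fragment in group $s$. For every $(i_0,\dots,i_m)$, concatenate the corresponding fragments, and assign the weight
\[
N^{-(m+1)}\prod_{s=1}^mk_{j_s}^{\rm L}\bigl(y^{s-1}_{i_{s-1}},x^s_{i_s}\bigr).
\]
The concatenations of positive weight form a family of paths. Together with the roots, it has at most $(n+1)N$ vertices. We write $\Xi_J$ for its value of $\Xi$. Integrating out the fragments gives, for fixed roots,
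\begin{equation}\label{eq:first}
\E[Z\mid\text{roots}]=\frac1{N^2}\sum_{(i,i'):\,F(a_i)\le F(b_{i'})}k^J(a_i,b_{i'}).
\end{equation}

\medskip\noindent\textbf{Step 3: The second moment of a load.}
In this step, the roots are random. Define random functions by $V_0:=1$, $W_m:=1$, and
\[
V_s(z):=\frac1N\sum_iV_{s-1}(x_i^{s-1})\,k_{j_s}^{\rm L}(y_i^{s-1},z),\qquad
W_{s-1}(z):=\frac1N\sum_ik_{j_s}^{\rm L}(z,x_i^s)\,W_s(y_i^s).
\]
The function $V_s$ depends only on the groups before $s$, and $W_s$ only on the groups after $s$. Condition on group $s-1$ and apply Minkowski's inequality. This gives
\[
\|V_s(z)\|_{L^2}\le\sup_{z'}\|V_{s-1}(z')\|_{L^2}\,
\Bigl\|\frac1N\sum_ik_{j_s}^{\rm L}(y_i^{s-1},z)\Bigr\|_{L^2}.
\]
By \eqref{eq:avg}, the last factor is at most $2D$ for $s=1$, and at most $2$ for $s>1$. The same argument applies to $W_s$, so
\begin{equation}\label{eq:messages}
\sup_z\|V_s(z)\|_{L^2}\le2^sD,\qquad\sup_z\|W_s(z)\|_{L^2}\le2^{m-s}D .
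\end{equation}

Let $\alpha\in\mathcal A_j$. First suppose that $j\notin J$, so that edge $j$ lies inside some group $s$. Let $Y_i$ be the value of $k_\alpha/k_j$ on that edge of the $i$th fragment. Then
\[
Z_\alpha=\frac{\mu_\alpha}N\sum_iV_s(x_i^s)\,Y_i\,W_s(y_i^s).
\]
We have $Y_i\le N$ by \eqref{eq:heavy}. Multiplying the density of $\sigma_s$ by $k_\alpha/k_j$ replaces the factor $k_j^{\rm H}$ by at most $k_\alpha$, so (K1) gives $\E Y_i\le D$. The functions $V_s$ and $W_s$ and the group $s$ are independent. Conditional Minkowski, \eqref{eq:avg}, and \eqref{eq:messages} give
\begin{equation}\label{eq:load}
\|Z_\alpha\|_{L^2}\le2^{n+1}D^3\mu_\alpha .
\end{equation}

Next suppose that $j=j_s\in J$. Then
\[
Z_\alpha\le\frac{\mu_\alpha}{N^2}\sum_{i,i'}V_{s-1}(x_i^{s-1})\,k_\alpha(y_i^{s-1},x_{i'}^s)\,W_s(y_{i'}^s).
\]
Put $Y:=N^{-2}\sum_{i,i'}k_\alpha(y_i^{s-1},x_{i'}^s)$. Averaging $k_\alpha$ over either of its random arguments gives at most $D$. Thus a product of two terms with different index pairs has mean at most $D^2$. Each of the $N^2$ squared terms has mean at most $N^2D$. Hence $\E Y^2\le D^2+D\le4D^2$. Conditioning on groups $s-1$ and $s$ and using \eqref{eq:messages} proves \eqref{eq:load} in this case too.

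Summing over all labels, we obtain
\begin{equation}\label{eq:Xi}
\E\,\Xi_J\le n4^{n+1}D^6 .
\end{equation}

\medskip\noindent\textbf{Step 4: The first batch.}
The variable $\Xi_J$ does not depend on $F$. Sum \eqref{eq:Xi} over all nonempty $J$ and over both orders of the two root lists. It follows that we can fix the roots so that, for both orders and every nonempty $J$,
\begin{equation}\label{eq:roots}
\E[\Xi_J\mid\text{roots}]\le n8^{n+1}D^6 .
\end{equation}
We can also require (K2) at every ordered pair of roots from different lists, since it holds there almost surely.

Evaluate $F$ at the $2N$ roots. After exchanging the lists if necessary, at least $N^2/2$ pairs satisfy $F(a_i)\le F(b_{i'})$. By (K2), $\sum_Jk^J\ge1/D$ at these pairs. We can therefore choose $J$ with
\begin{equation}\label{eq:pattern}
\frac1{N^2}\sum_{(i,i'):\,F(a_i)\le F(b_{i'})}k^J(a_i,b_{i'})\ge\frac1{2^{n+1}D}.
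\end{equation}

\medskip\noindent\textbf{Step 5: The second batch.}
Suppose that $J$ is nonempty. Then \eqref{eq:first}, \eqref{eq:roots}, and \eqref{eq:pattern} give
\[
\E[Z^2-\beta\Xi_J\mid\text{roots}]\ge4^{-n-1}D^{-2}-\beta n8^{n+1}D^6>0 .
\]
Choose a realization of the fragments with $Z^2>\beta\Xi_J$, and evaluate $F$ at its vertices.

Suppose that $J$ is empty. By \eqref{eq:pattern}, there are roots $a,b$ from the first and second list with $F(a)\le F(b)$ and $k^\emptyset(a,b)\ge2^{-n-1}/D$. Draw $N$ independent paths from $a$ to $b$ whose interior vertices have density $\prod_jk_j^{\rm H}(z_{j-1},z_j)/k^\emptyset(a,b)$. Give each path the weight $1/N$, so that $Z=1$. For $\alpha\in\mathcal A_j$, the value of $k_\alpha/k_j$ on edge $j$ is at most $N$. By (K2), its mean is at most
\[
\frac{(k_1\cdots k_{j-1}k_\alpha k_{j+1}\cdots k_n)(a,b)}{k^\emptyset(a,b)}\le2^{n+1}D^2 .
\]
Now \eqref{eq:avg} gives $\E\,\Xi\le n4^{n+2}D^4\le1/\beta$. Choose a realization with $\Xi\le1/\beta$, and evaluate $F$ at its vertices.

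In both cases, the second batch has at most $(n-1)N$ new points, and its choice depends only on comparisons from the first batch. Inequality \eqref{eq:CS} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Put $p:=1+\nu$. A function $\psi$ is $p$-homogeneous if $\psi(ty)=t^p\psi(y)$ for all $t\ge0$. Since $p\ge1$, every nonnegative $p$-homogeneous function is star-convex at the origin, with minimum zero. We use the following lemma, proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $q:\R^d\to[0,\infty)$ be $1$-homogeneous and $G$-Lipschitz. Let $0<\xi\le1$; if $\nu=0$, we also allow $\xi=0$. There is a $p$-homogeneous function $\psi$ with
\[
(1-\xi)q^p\le\psi\le q^p,\qquad[\psi]_\nu\le CG^p\xi^{-\nu}.
\]
Moreover, $[\,\|\cdot\|^p\,]_\nu\le C$ in every dimension.
\end{lemma}

Write $X=\{x_1,\dots,x_n\}$, and recall that $\gamma^p=\Delta^\nu$.

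\subsection{A center away from all lines}

Let $f_1:\equiv3\eps$, and put $\delta:=C_1/\kappa$ for a large absolute constant $C_1$. For each pair $i\le j$, choose a line containing $x_i$ and $x_j$. Let $\omega_d$ be the volume of the unit ball in $\R^d$. An inscribed double cone shows that $\omega_d\ge2\omega_{d-1}/d$. The points within distance $\delta$ of one line therefore occupy at most the fraction
\[
2\omega_{d-1}\delta^{d-1}/\omega_d\le d\delta^{d-1}\le(2\delta)^{d-1}
\]
of $\B(1)$. If $n<(2\delta)^{-(d-1)/2}$, some $u\in\B(1)$ has distance at least $\delta$ from all the lines.

Put $y_i:=x_i-u$, and define
\[
q(y):=\min_i\,\inf_{t\ge0}\bigl\{t+\delta^{-1}\|y-ty_i\|\bigr\}.
\]
This function is nonnegative, $1$-homogeneous, and $\delta^{-1}$-Lipschitz. Clearly $q(y_j)\le1$. For $0\le t<1$, the point $(y_j-ty_i)/(1-t)$ is an affine combination of $y_i$ and $y_j$, so $\|y_j-ty_i\|\ge(1-t)\delta$. Hence $q(y_j)=1$ for every $j$.

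Apply Lemma~\ref{lem:smooth} with $\xi:=\Delta/(3\eps)$, and let $f(x):=3\eps\psi(x-u)$. Then $f$ is star-convex at $u$, with $f_*=0$, and
\[
[f]_\nu\le C\eps\delta^{-p}(\eps/\Delta)^\nu=C(\delta\kappa)^{-p}\le1
\]
when $C_1$ is large enough. On $X$, we have $2\eps\le3\eps-\Delta\le f\le3\eps$. This proves the case $i=1$, with no restriction on the location of $X$.

\subsection{A center nearly orthogonal to all differences}

Let $f_2(x):=3\eps(1+\|x\|^2)^{p/2}$. This is the restriction of $3\eps\|\cdot\|^p$ on $\R^{d+1}$ to a hyperplane. It is convex, and it belongs to $\mathcal F$ when $\eps\le c$.

Put $\tau:=c_1\min\{\kappa,1\}$ for a small absolute constant $c_1\le1/100$. For a fixed unit vector $e$ and a uniform unit vector $u$, we have $\Pr(|\ip ue|>\tau)\le2e^{-d\tau^2/2}$ \cite{Ball}. If $n<\frac12e^{d\tau^2/4}$, a union bound gives a unit vector $u$ with
\begin{equation}\label{eq:orth}
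|\ip u{x-x'}|\le\tau\|x-x'\|\qquad(x,x'\in X\cup\{0\}).
\end{equation}

Put $y_i:=x_i-u$ and $\theta_i:=y_i/\|y_i\|$. The line through distinct points $x_i,x_j$ has distance at least $1/2$ from $u$. Indeed, a point $x$ on it with $\|x-u\|<1/2$ would satisfy $\ip ux>1/2$ and $\|x-x_i\|\le4$, whereas \eqref{eq:orth} gives $\ip ux\le6\tau$. Computing the area of the triangle $u,x_i,x_j$ in two ways, with $\|y_i\|,\|y_j\|\le3$, yields
\begin{equation}\label{eq:bilip}
\|x_i-x_j\|\le18\|\theta_i-\theta_j\| .
\end{equation}

Define
\[
s_i:=\frac{2\ip u{x_i}}{1+\|x_i\|^2},\qquad H_i:=(1-s_i)^{-p/2}-1+3\tau .
\]
By \eqref{eq:orth} and $\|x_i\|\le2$, we have $|s_i|\le\tau$ and $|s_i-s_j|\le6\tau\|x_i-x_j\|$. Thus $H_i\in[\tau,5\tau]$, and \eqref{eq:bilip} shows that $\theta_i\mapsto H_i$ is well defined and $C\tau$-Lipschitz. By McShane's theorem \cite{McShane} and truncation, it extends to a $C\tau$-Lipschitz function $H$ from the unit sphere to $[\tau,5\tau]$.

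The function $q(y):=\|y\|H(y/\|y\|)^{1/p}$, with $q(0):=0$, is $1$-homogeneous and $C\tau^{1/p}$-Lipschitz. Since $\|y_i\|^2=(1+\|x_i\|^2)(1-s_i)$, we have
\[
(1-3\tau)\|y_i\|^p+q(y_i)^p=(1+\|x_i\|^2)^{p/2},\qquad q(y_i)^p\le45\tau .
\]
Apply Lemma~\ref{lem:smooth} with $\xi:=\min\{1,\Delta/(135\eps\tau)\}$, and let
\[
f(x):=3\eps\bigl((1-3\tau)\|x-u\|^p+\psi(x-u)\bigr).
\]
Then $f$ is star-convex at $u$, with $f_*=0$. On $X$, we have $|f-f_2|\le\Delta$, and hence $f\ge2\eps$. Finally,
\[
[f]_\nu\le C\eps+C\eps\tau\xi^{-\nu}\le C\eps+C(\tau/\kappa)^p\le1
\]
when $\eps\le c$ and $c_1$ is small enough. This proves the case $i=2$. \qed

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Where the exponent comes from}

A convex function obeys an inequality on every line. A star-convex function obeys one only on lines through an unknown point. When all observed values are equal, a pair of queries excludes only the centers within distance about $R/\kappa$ of its line. About $\kappa^{d-1}$ such tubes are needed to cover the ball, and $N$ queries determine about $N^2$ lines. This gives the lower bound.

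The upper bound says that unequal values do not make the problem substantially harder. Each pair then excludes candidates in only one of its two orientations, which the method cannot choose. Theorem~\ref{thm:refute} shows that a fixed share of the candidates is still excluded, because the orientations all come from one ordering of the points.

\subsection{Finding and certifying}

The transcript of our method proves that the returned point is $\eps$-optimal for every objective in $\mathcal F$ consistent with it. By Theorem~\ref{thm:lower}, no choice of points gives a substantially shorter proof in the worst case, for fixed $d$. Randomization finds a nearly optimal point of a Lipschitz star-convex function at polylogarithmic cost \cite{LV}, but it cannot shorten a certificate made of function values.

\subsection{Limitations and future directions}

The bounds in Theorem~\ref{thm:main} differ by a factor $d^{O(d)}\Lambda^2$ when $\kappa\ge1$, and we have not determined the correct logarithmic factor. The method is efficient only in its number of queries. Its stencils are obtained by an existence argument, and an explicit construction would be useful. The upper bound in that theorem does not cover accuracies between $\Delta$ and $Cd\Delta$.

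Our lower bounds use nonconvex objectives. They do not decide whether the exceptional radius in \cite{Hayashi} is optimal under the strong convexity assumed there. It also remains open how the floor $\gamma R\sqrt{d/\log N}$ changes when distance and smoothness are measured in non-Euclidean norms.

\appendix

\section{Proof of Lemma~\ref{lem:simplex}}\label{app:simplex}

Put $a:=1/(d\Lambda)\le1/2$. Among compact convex sets $E\subset\B(3/2)$, maximize $|S\cap E|/|E|^a$, with value zero when $|E|=0$. This ratio is at most $|E|^{1-a}$ and is continuous in the Hausdorff metric, so a maximizer $E$ exists. Comparing it with $\B(3/2)$ gives
\[
|S\cap E|^{1-a}\ge\frac{|S|}{|\B(3/2)|^a}\ge e^{-1}|S|^{1-a}.
\]
Hence $|S\cap E|\ge e^{-2}|S|$.

Put $\theta:=\eta/(16d)$. The set $E$ lies in a translate of the symmetric body $E-E$. By a volume argument, it is covered by $m\le(3/\theta)^d$ translates of $\theta(E-E)$. Call their intersections with $E$ \emph{pieces}. A piece $P$ is \emph{rich} if
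\[
|S\cap P|\ge\frac{a}{2m}|S\cap E| .
\]
Let $H$ be the convex hull of the rich pieces. Then
\[
|S\cap H|\ge(1-a/2)|S\cap E|\ge2^{-a}|S\cap E| ,
\]
and the maximality of $E$ gives $|H|\ge|E|/2$.

Fix a direction. Let $w_E$ and $w_H$ be the widths of $E$ and $H$ in it, and let $A$ be the largest $(d-1)$-dimensional volume of a section of $E$ orthogonal to it. Then $|H|\le w_HA$, and convexity gives $|E|\ge w_EA/d$. Thus $w_E\le2dw_H$ in every direction, which means that
\[
E-E\subset2d(H-H).
\]

Choose a simplex of largest volume with vertices $u_0,\dots,u_d$ in the union of the rich pieces. It is nondegenerate because $|H|>0$. Let $\bar u$ be its centroid, and define $T$ by $Te_j=u_j-\bar u$ for $j=1,\dots,d$. The same identity then holds for $j=0$.

By maximality, all barycentric coordinates of a point in a rich piece have absolute value at most one. The same is then true on $H$. Hence $H\subset\bar u+T[-2,2]^d$, and $E-E\subset T[-8d,8d]^d$. A rich piece containing $u_j$ therefore lies in
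\[
u_j+2\theta(E-E)\subset u_j+T[-\eta,\eta]^d .
\]
Consequently, $|U_j|\ge a|S|/(2e^2m)\ge d^{-Cd}\Lambda^{-1}|S|$. \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

We have $|Q|=6^d$ and $\pi(Q_0)=48^{-d}$. If $z\in Q$ and $v\in e_j+[-\eta,\eta]^d$, then
\begin{equation}\label{eq:near}
\|v-\ell z-e_j\|_\infty\le4\eta .
\end{equation}

\medskip\noindent\textbf{Step 1: Condition (K1).}
If $\rho_\alpha(z,z')>0$, then \eqref{eq:near} gives $\|z'-z\|_\infty\ge1/2$. The numbers $s=1/t\in[1/2,1]$ with $\ell z+s(z'-z)\in C_\alpha$ therefore form an interval of length at most $2\phi$. Since $t^{-d}|dt|=s^{d-2}|ds|$, we get $\rho_\alpha\le2\phi^{1-d}$. Thus $k_\alpha\le N^2$.

Integrating over $\R^d$ gives
\[
\int\rho_\alpha(z,z')\,dz'=1,\qquad
\int\rho_\alpha(z,z')\,dz=\int_1^2(1-\ell t)^{-d}\,dt\le2 .
\]
The factor $1/2$ in $k_\alpha$ now gives (K1).

\medskip\noindent\textbf{Step 2: Condition (K2).}
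Fix one label $\alpha_j$ for each $j=0,\dots,d$, and fix $z_0=a\in Q_0$. Apply the steps \eqref{eq:step} in order, so that $z_{j+1}=z_j+t_j(v_j-\ell z_j)$. Induction with \eqref{eq:near} gives
\begin{equation}\label{eq:drift}
\Bigl\|z_{j+1}-a-\sum_{i\le j}t_ie_i\Bigr\|_\infty\le8(d+1)\eta\le0.012 .
\end{equation}
The induction continues because the sum has maximum norm at most $2$, so every vertex stays in $Q$. Thus $(k_{\alpha_0}\cdots k_{\alpha_d})(a,\cdot)$ is $2^{-d-1}6^d$ times the Lebesgue density of $z_{d+1}$.

Condition on $v_0,\dots,v_d$ and $t_0$, and write $z_{d+1}=\Theta(t)$ with $t=(t_1,\dots,t_d)\in[1,2]^d$. Then
\[
\frac{\partial\Theta}{\partial t_j}=(v_j-\ell z_j)\prod_{i>j}(1-\ell t_i).
\]
By \eqref{eq:near}, the Jacobian differs from the identity by at most $6d\eta=0.006$ in the maximum row-sum norm. Hence $\Theta$ is injective, and its Jacobian determinant has absolute value in $[2^{-d},2^d]$.

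Let $b\in Q_0$ and $t_0\in[5/4,7/4]$. By \eqref{eq:drift}, every coordinate of $t+b-\Theta(t)$ is within $1/8+0.012$ of $t_0$. The map $t\mapsto t+b-\Theta(t)$ is thus a contraction of $[1,2]^d$ into itself. Its fixed point shows that $b$ lies in the image of $\Theta$.

Averaging over the conditioned variables, the density of $z_{d+1}$ lies in $[2^{-d-1},2^d]$ almost everywhere on $Q_0$. The composed kernel therefore lies in $[1/4,6^d]\subset[D^{-1},D]$ almost everywhere on $Q_0^2$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

For $\nu=0$, take $\psi=q$. Now let $\nu>0$. By scaling, assume $G=1$, and put $M:=1/\xi\ge1$. Following \cite{LL}, define
\[
w_1(y):=\inf_z\{q(z)^2+M\|y-z\|^2\},\qquad
w(y):=\sup_z\{w_1(z)-2M\|y-z\|^2\}.
\]
The Lipschitz property gives $w_1\ge Mq^2/(M+1)$, and the definition gives $w_1(z)\le q(y)^2+M\|y-z\|^2$. Hence
\begin{equation}\label{eq:sandwich}
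\frac M{M+1}\,q^2\le w\le q^2 .
\end{equation}
Both $w_1$ and $w$ are $2$-homogeneous.

The function $w+2M\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Similarly, $w_1-M\|\cdot\|^2$ is concave. Moreover,
\[
w(y)-2M\|y\|^2=\sup_z\bigl\{w_1(z)-M\|z\|^2-M\|2y-z\|^2\bigr\}
\]
is concave, because the expression in braces is jointly concave in $(y,z)$. It follows that $w$ is differentiable and that $\nabla w$ is $4M$-Lipschitz.

Suppose that $q(y)>0$, and put $r:=q(y)/M$. For every unit vector $e$, \eqref{eq:sandwich} gives
\[
r\ip{\nabla w(y)}e\le w(y+re)-w(y)+2Mr^2
\le(q(y)+r)^2-(1-M^{-1})q(y)^2+2Mr^2\le6rq(y).
\]
If $q(y)=0$, then $y$ minimizes $w$. Thus $\|\nabla w\|\le6q$ everywhere.

Let $\psi:=w^{p/2}$. By \eqref{eq:sandwich}, $(1-\xi)q^p\le\psi\le q^p$. Where $q=0$, the function $\psi$ is differentiable with gradient zero, since $p>1$. Elsewhere, $\nabla\psi=\frac p2w^{(\nu-1)/2}\nabla w$. Since $q^2/2\le w\le q^2$, we have $\|\nabla\psi\|\le Cq^\nu$.

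Take $y,y'$ at distance $r>0$. If $q(y)\le2Mr$, then $q(y')\le3Mr$, and both gradients have norm at most $C(Mr)^\nu$. Otherwise, $q$ lies between $q(y)/2$ and $3q(y)/2$ on the segment from $y$ to $y'$. The formula for $\nabla\psi$ then shows that it is $CMq(y)^{\nu-1}$-Lipschitz on that segment. In both cases,
\[
\|\nabla\psi(y)-\nabla\psi(y')\|\le C(Mr)^\nu .
\]
The same argument with $q=\|\cdot\|$, $w=\|\cdot\|^2$, and $M=1$ proves the final assertion. \qed

\end{document}
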